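\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assp}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Mass concentrations in Monge--Amp\`ere gravitation]{Rectifiability of mass concentrations\\ in Monge--Amp\`ere gravitation}
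\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in any dimension, the minimizers of the reconstruction problem for Monge--Amp\`ere gravitation carry no fractal mass: outside a countable set of times, they are sums of absolutely continuous measures on rectifiable sets of dimension $0,1,\dots,d$. The same holds for the Wasserstein gradient flow of $-\frac12W_2^2(\,\cdot\,,\mm)$ starting from an arbitrary measure.
\end{abstract}
\maketitle

\section*{Introduction}
This note describes the mass concentrations produced by the action
$$
\gamma\mapsto\int|\dot\gamma|^2(t)+|\partial f|^2(\gamma(t))\dd t,\qquad f\defeq-\tfrac12W_2^2(\,\cdot\,,\mm),
$$
on the Wasserstein space $\PP$. Here $\mm$ is a reference measure, for instance the uniform measure on a cube. This is the action of Monge--Amp\`ere gravitation. In the reconstruction problem it is minimized among curves that issue from $\mm$ at time $-\infty$ and reach a given measure. The minimizers are the gradient flow trajectories of $f$ with these end conditions, that is, solutions of
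\begin{equation}\label{eq}
\partial_t\rho_t+\operatorname{div}\big((x-b^{\rho_t}(x))\rho_t\big)=0,
\end{equation}
where $b^{\rho}(x)$ is the barycentre of the mass of $\mm$ that the optimal plan sends to $x$. We show that every solution of \eqref{eq}, at all but countably many times, has the form
\begin{equation}\label{web}
\rho_t=\sum_{k=0}^d\theta^k_t\,\HH^k\res\Sigma^k_t,\qquad\Sigma^k_t\text{ countably $k$--rectifiable}.
\end{equation}
For $d=3$, the mass is thus made of diffuse matter, walls, filaments and nodes, and of nothing else.

Actions of this kind, with $f$ a general $\lambda$--convex function, were shown to be stable in \cite{ABBGamma} for Hilbert spaces and in \cite{AB} for metric spaces, with a view to Wasserstein spaces. That theory grew out of the present example. Minimizers of the classical gravitational action do not concentrate at intermediate times \cite{Loeper}, whereas matter is expected to collapse onto sets of lower dimension \cite{Zel}. To allow for this, Brenier \cite{Bre11} replaced the distance from $\mm$ by the slope $|\partial f|$, which is smaller when the optimal plan splits mass (he works with Lagrangian maps and with weights in time). For finitely many particles, the modified action was derived from a Brownian model in \cite{ABBMAG}, where it is also shown to produce sticky collisions when $d=1$, and the time regularity of its minimizers was studied in \cite{Col}. The flow \eqref{eq} also appears in \cite[Section 11.2]{AGS}, as a way to continue Wasserstein geodesics after they stop being minimizing; see also \cite{GNT}.

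To our knowledge, the geometry of the concentrations was known only for $d=1$. In that case, for $\mm$ uniform on an interval and after a change of variables, the distribution function of $\rho_t$ solves the Burgers equation \cite{BG}, and \eqref{web} is the SBV regularity theorem of Ambrosio and De Lellis \cite{ADL}. That theorem was extended to Hamilton--Jacobi equations in several variables in \cite{BDR}. Both proofs rest on straight characteristics. For $d\ge2$ this tool is not available for \eqref{eq}, whose velocity is found by solving, at each time, a Monge--Amp\`ere equation with a measure on the right-hand side. Moreover, \eqref{web} has to exclude fractal parts between any two consecutive dimensions, as well as purely unrectifiable parts of integer dimension.

Our main result is Theorem \ref{main}, in Section \ref{sect2}. Besides \eqref{web}, it states that the dimension seen by a particle never increases. It also states that, at almost every time, the $k$--dimensional part lies on $C^2$ manifolds, where the Brenier potential has a subdifferential of dimension exactly $d-k$. Theorem \ref{main2} adds that a $k$--dimensional structure of large density $\theta$ collapses to a lower dimension within a time of order $\theta^{-1/k}$. Nothing is assumed on the initial datum, so these are regularizing effects. The examples of Section \ref{sect3} show that all dimensions occur, that any countable set of times can be exceptional, and that the exponent $1/k$ is sharp. We do not treat minimizers joining two arbitrary measures in finite time, which in general do not solve \eqref{eq}.

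Let us outline the proof. After a rescaling, the particles approach each other under a monotone velocity field. The points of $\mm$ assigned to a cluster of mass $M$ fill a volume of order at least $M$ inside a bounded set. They therefore have width at least of order $M^{1/(k+1)}$ in $d-k$ directions, and by convexity of the potential the cluster either contracts quickly or is close to a $k$--plane. This is quantified in Section \ref{sect1}, using John's ellipsoid as is customary for the Monge--Amp\`ere equation, and measuring flatness in the spirit of \cite{Jones}.

The difficulty is to iterate this alternative over all scales without losing a constant at each step, since any such loss would miss the critical dimension. We do so with a Gaussian interaction energy, which can be localized exactly and which satisfies a sharp scaling inequality on planes. The times needed at the successive scales are summable, and this gives Proposition \ref{collapse}. The dissipation of the same energy then forces the mass onto the singular set of the potential. As in \cite{ADL}, the exceptional times are the jumps of a monotone function.

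\section{Preliminaries}
Balls are open, and the reference measure is subject to the following condition.

\begin{assp}\label{ass}
The probability measure $\mm$ on $\RR^d$ satisfies $\mm\le K\LL^d$ and is concentrated on $\bar B_\ell(0)$, for some $K,\ell>0$.
\end{assp}

Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $d,K,\ell$.

For $\mu\in\PP$, Brenier's theorem gives a unique optimal plan $\pi^\mu$ with first marginal $\mu$ and second marginal $\mm$. We denote its variables by $(x,a)$ and call $a$ the \emph{label}. We disintegrate $\pi^\mu$ with respect to $x$, and write $b^\mu(x)$ and $S^\mu(x)$ for the mean and the covariance matrix of $\pi^\mu_x$.

A \emph{potential} for $\mu$ is a convex function $u:\RR^d\to\RR$ such that $a\in\partial u(x)$ for $\pi^\mu$--a.e.\ $(x,a)$. Rockafellar's construction provides an $\ell$--Lipschitz one. For any potential,
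\begin{equation}\label{bS}
b^\mu(x)\in\partial u(x)\quad\text{and}\quad\rank S^\mu(x)\le\dim\partial u(x)\qquad\text{for $\mu$--a.e.\ }x.
\end{equation}
In particular, $b^\mu$ is monotone on a set of full $\mu$--measure.

\begin{prop}[{\cite[Theorem 10.4.12, Theorem 8.4.7 and Remark 8.4.8]{AGS}}]\label{slope}
The descending slope of $f$ is $|\partial f|(\mu)=\|\id-b^\mu\|_{L^2(\mu)}$. If a locally absolutely continuous curve $\rho_t$ in $\PP$ solves $\partial_t\rho_t+\operatorname{div}(v_t\rho_t)=0$, with $\|v_t\|_{L^2(\rho_t)}$ locally integrable, then
$$
\frac{\mathrm d}{\mathrm dt}W_2^2(\rho_t,\mm)=2\int\langle\id-b^{\rho_t},v_t\rangle\dd\rho_t\quad\text{for a.e.\ }t.
$$
\end{prop}

\begin{defn}
A \emph{solution} is a locally absolutely continuous curve $\rho_t$ in $\PP$ that solves the continuity equation with a Borel field $v$ such that, for a.e.\ $t$, $v_t=\id-b^{\rho_t}$ holds $\rho_t$--a.e.
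\end{defn}

The function $f$ is $(-1)$--convex along generalized geodesics. Hence every $\rho_0\in\PP$ is the starting point of an $\mathrm{EVI}_{-1}$ gradient flow trajectory, and this trajectory is a solution on $[0,+\infty)$; see \cite[Proposition 9.3.12 and Theorem 11.2.1]{AGS}. The link with the action is the usual completion of the square, as in \cite{Bre11}.

\begin{prop}\label{minimizers}
Let $\bar\rho\in\PP$. Among the locally absolutely continuous curves $\gamma:(-\infty,0]\to\PP$ with $\gamma(0)=\bar\rho$ and $\gamma(t)\to\mm$ as $t\to-\infty$, the functional
$$
\Theta^f_{\mm,\bar\rho}(\gamma)\defeq\int_{-\infty}^0|\dot\gamma|^2(t)+|\partial f|^2(\gamma(t))\dd t
$$
has minimum $W_2^2(\bar\rho,\mm)$. An admissible curve is a minimizer if and only if it is a solution.
\end{prop}
\begin{proof}
Let $\gamma$ have finite action, and let $v$ be its velocity field with $\|v_t\|_{L^2(\gamma(t))}=|\dot\gamma|(t)$ (\cite[Theorem 8.3.1]{AGS}). By Proposition \ref{slope},
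$$
\Theta^f_{\mm,\bar\rho}(\gamma)=W_2^2(\bar\rho,\mm)+\int_{-\infty}^0\|v_t-(\id-b^{\gamma(t)})\|^2_{L^2(\gamma(t))}\dd t.
$$
So the action is at least $W_2^2(\bar\rho,\mm)$, and equality implies that $\gamma$ is a solution. Conversely, along a solution $|\dot\gamma|\le|\partial f|(\gamma)$ and $\frac{\mathrm d}{\mathrm dt}W_2^2(\gamma,\mm)=2|\partial f|^2(\gamma)$, so equality holds. Finally, let $g:[0,1]\to\PP$ be the constant speed geodesic from $\mm$ to $\bar\rho$ and set $\gamma(t)\defeq g(e^t)$. Then $|\partial f|(\gamma(t))\le e^tW_2(\bar\rho,\mm)=|\dot\gamma|(t)$, and the bound is attained.
\end{proof}

\begin{prop}\label{flow}
Let $\rho$ be a solution on $[0,T]$. There are a Borel set $\Omega\subseteq\RR^d$ with $\rho_0(\Omega)=1$ and maps $X_t:\Omega\to\RR^d$, with $X_0=\id$ and $(X_t)_\#\rho_0=\rho_t$, such that for all $x,y\in\Omega$
\begin{enumerate}[label=\roman*)]
\item $t\mapsto X_t(x)$ is absolutely continuous and $\dot X_t(x)=v_t(X_t(x))$ for a.e.\ $t$;
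\item $t\mapsto e^{-t}|X_t(x)-X_t(y)|$ is nonincreasing.
\end{enumerate}
\end{prop}
\begin{proof}
The superposition principle \cite[Theorem 8.2.1]{AGS} gives a probability measure $\eta$ on $C([0,T],\RR^d)$, with time marginals $\rho_t$, concentrated on integral curves of $v$. By the monotonicity of $b^{\rho_t}$ and Fubini's theorem, $e^{-t}|\omega(t)-\omega'(t)|$ is nonincreasing for $\eta\otimes\eta$--a.e.\ $(\omega,\omega')$. This is a closed condition, so it holds for all pairs in the support of $\eta$. In particular, the curves of the support are determined by their initial points. Take a $\sigma$--compact set of integral curves, of full measure and contained in the support, and let $\Omega$ be the set of their initial points.
\end{proof}

We call the points of $\Omega$ \emph{particles}, and $X$ the \emph{flow} of $\rho$.

\begin{defn}
For a finite measure $\mu$ on $\RR^d$ and $x\in\RR^d$ we set
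$$
D^k(\mu,x)\defeq\limsup_{r\searrow0}\frac{\mu(B_r(x))}{r^k},\qquad\nn(\mu,x)\defeq\max\big\{k\in\{0,\dots,d\}:D^k(\mu,x)<+\infty\big\}.
$$
\end{defn}

A set is countably $k$--rectifiable if it is covered by countably many Lipschitz images of $\RR^k$. For $k=0$ this means that it is countable. The first item below follows from \cite[Theorem 2.56]{AFP}, and the second is proved in \cite{Zaj,Alb}.

\begin{prop}\label{gmt}
Let $k\in\{0,\dots,d\}$.
\begin{enumerate}[label=\roman*)]
\item For every finite measure $\mu$, we have $\mu\res\{D^k(\mu,\,\cdot\,)<+\infty\}\ll\HH^k$.
\item For every convex $u:\RR^d\to\RR$, the set $\Sing_k(u)\defeq\{x:\dim\partial u(x)\ge d-k\}$ is countably $k$--rectifiable. Up to an $\HH^k$--null set, it is covered by countably many $k$--dimensional submanifolds of class $C^2$.
\end{enumerate}
\end{prop}

We measure concentration at scale $r>0$ by the energy
$$
\En_r(\nu)\defeq\iint e^{-|x-y|^2/r^2}\dd\nu(x)\dd\nu(y).
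$$

\begin{prop}\label{energy}
Let $\nu$ be a measure on $\RR^d$ of mass at most $1$, and let $k\in\{0,\dots,d\}$.
\begin{enumerate}[label=\roman*)]
\item $\En_r(\nu)$ is nondecreasing in $r$, and $\En_r(\Phi_\#\nu)\ge\En_r(\nu)$ if $\Phi$ is $1$--Lipschitz.
\item If $\nu$ is concentrated on an affine $k$--plane, then $r^{-k}\En_r(\nu)$ is nonincreasing in $r$.
\item If $\nu(B_r(x))\le\Gamma r^k$ for all $x$ and $r$, then $\En_r(\nu)\le C\Gamma r^k$ for all $r$.
\item $\En_r(\nu)\le C\sum_Q\nu(Q)^2$, where $Q$ ranges over the half-open cubes of a grid of side $r$.
\end{enumerate}
\end{prop}
\begin{proof}
Item $i)$ is clear, and so is $ii)$ for $k=0$. For $k\ge1$, identify the plane with $\RR^k$. Then $r^{-k}\En_r(\nu)$ is a constant multiple of $\int_{\RR^k}e^{-r^2|\xi|^2/4}|\hat\nu(\xi)|^2\dd\xi$, which gives $ii)$. Item $iii)$ follows from
$$
\En_r(\nu)=\int\!\!\int_0^\infty\nu(B_{\xi r}(x))\,2\xi e^{-\xi^2}\dd\xi\dd\nu(x).
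$$
For $iv)$, bound $\En_r(\nu)$ by $\sum_{Q,Q'}e^{-\dist(Q,Q')^2/r^2}\nu(Q)\nu(Q')$ and use $2\nu(Q)\nu(Q')\le\nu(Q)^2+\nu(Q')^2$.
\end{proof}

\section{Static estimates}\label{sect1}
In this section $\mu\in\PP$ is fixed, and we write $\pi,b,S$ for $\pi^\mu,b^\mu,S^\mu$. For a measure $\nu\le\mu$ and $R>0$ we define the dissipation at scale $R$ as
$$
\Di_R(\nu)\defeq\iint\langle x-y,b(x)-b(y)\rangle\,e^{-|x-y|^2/R^2}\dd\nu(x)\dd\nu(y).
$$
We write $\Di(\nu)$ for the same integral without the exponential. The integrands are nonnegative almost everywhere, so these quantities are monotone with respect to $\nu$.

\begin{prop}\label{axes}
Let $\nu=g\mu$, with $0\le g\le1$, have mass $M>0$, and let $(Z,A)$ be a random pair with law $M^{-1}g(x)\pi$. There are an orthonormal basis $e_1,\dots,e_d$ and numbers $0<\alpha_1\le\dots\le\alpha_d\le2\ell$ such that, for every $k\in\{0,\dots,d-1\}$,
\begin{enumerate}[label=\roman*)]
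\item $\alpha_1\cdots\alpha_d\ge cM$, and consequently $\alpha_{k+1}\ge cM^{1/(k+1)}$;
\item there is an affine $k$--plane $L$ with $\alpha_{k+1}M\int\dist(x,L)\dd\nu(x)\le2\Di(\nu)$;
\item $\alpha_{k+1}^2\le2\Var\langle A,w\rangle$ for every unit vector $w$ orthogonal to $e_1,\dots,e_k$.
\end{enumerate}
\end{prop}
\begin{proof}
Notice that $Z$ has law $\nu/M$, that $\EE[A|Z]=b(Z)$, and that $A$ has a density bounded by $K/M$. Let $(Z_i,A_i)$, $i=1,\dots,4$, be independent copies of $(Z,A)$. Then
$$
N(w)\defeq\EE|\langle A_1-A_2,w\rangle|
$$
is a norm on $\RR^d$, with $N(w)\le2\ell|w|$. By John's theorem there are an orthonormal basis and numbers $0<\alpha_1\le\dots\le\alpha_d$ such that
\begin{equation}\label{john}
\sum_i\alpha_i^2\langle w,e_i\rangle^2\le N(w)^2\le d\sum_i\alpha_i^2\langle w,e_i\rangle^2.
\end{equation}
This gives $\alpha_d\le2\ell$. It also gives $iii)$, because $N(w)^2\le2\Var\langle A,w\rangle$.

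By \eqref{john} and Markov's inequality, with probability at least $1/2$ we have $|\langle A_1-A_2,e_i\rangle|\le2d^{3/2}\alpha_i$ for all $i$. The density of $A_1-A_2$ is bounded by $K/M$, so
$$
\frac12\le\frac KM\prod_i4d^{3/2}\alpha_i.
$$
Since $\alpha_1\cdots\alpha_d\le\alpha_{k+1}^{k+1}(2\ell)^{d-k-1}$, item $i)$ follows.

To prove $ii)$, take a Lipschitz potential $u$ and set, for $i\ne j$,
$$
B_{ij}\defeq u(Z_j)-u(Z_i)-\langle A_i,Z_j-Z_i\rangle\ge0.
$$
The terms containing $u$ cancel in expectation, so $\EE B_{ij}=\EE\langle b(Z_i),Z_i-Z_j\rangle=\Di(\nu)/(2M^2)$. On the other hand,
$$
\langle A_1-A_2,Z_3-Z_4\rangle=B_{23}-B_{13}-B_{24}+B_{14}.
$$
Taking absolute values and expectations, we get $\EE N(Z_3-Z_4)\le2\Di(\nu)/M^2$. Hence there is $y\in\RR^d$ with $\EE N(Z-y)\le2\Di(\nu)/M^2$. Let $L\defeq y+\operatorname{span}\{e_1,\dots,e_k\}$. By \eqref{john} we have $\alpha_{k+1}\dist(x,L)\le N(x-y)$, which concludes the proof.
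\end{proof}

The next inequality says that, when the dissipation is small, halving the scale divides the energy by little more than $2^k$. It is essential that the constant can be taken arbitrarily close to $2^k$.

\begin{prop}\label{twoscale}
Let $\nu\le\mu$ have mass $M$, and let $k\in\{0,\dots,d-1\}$, $r,\kappa>0$ and $\Lambda\ge2$. Then
$$
\En_r(\nu)\le2^k(1+\Lambda^{-2})^k\left(\En_{r/2}(\nu)+\frac{C\,\Di_{\Lambda r}(\nu)}{r\kappa^{1/(k+1)}}\right)+2^{d/2}\kappa M.
$$
\end{prop}
\begin{proof}
Let $R\defeq\Lambda r$. For $z\in\RR^d$ set
$$
w_z(x)\defeq e^{-2|x-z|^2/R^2},\qquad\nu_z\defeq w_z\nu\le\mu,\qquad M_z\defeq\nu_z(\RR^d).
$$
With $\zeta\defeq(\pi R^2/4)^{-d/2}\LL^d$ (here $\pi$ is the number), a Gaussian integration gives
$$
\int w_z(x)w_z(y)\dd\zeta(z)=e^{-|x-y|^2/R^2},\qquad\int w_z(x)\dd\zeta(z)=2^{d/2}.
$$
Define $p>q\ge r/2$ by $p^{-2}=r^{-2}-R^{-2}$ and $q^{-2}=4r^{-2}-R^{-2}$. Then $p/q\le2(1-\Lambda^{-2})^{-1/2}\le2(1+\Lambda^{-2})$, and
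\begin{equation}\label{local}
\begin{aligned}
\int\En_p(\nu_z)\dd\zeta&=\En_r(\nu),&\qquad\int\En_q(\nu_z)\dd\zeta&=\En_{r/2}(\nu),\\
\int\Di(\nu_z)\dd\zeta&=\Di_R(\nu),&\int M_z\dd\zeta&=2^{d/2}M.
\end{aligned}
\end{equation}

If $M_z\le\kappa$, then $\En_p(\nu_z)\le M_z^2\le\kappa M_z$. If $M_z>\kappa$, items $i)$ and $ii)$ of Proposition \ref{axes} give a $k$--plane $L$ with
$$
M_z\int\dist(x,L)\dd\nu_z(x)\le C\kappa^{-1/(k+1)}\Di(\nu_z).
$$
Let $\Pi$ be the orthogonal projection onto $L$. We use items $i)$ and $ii)$ of Proposition \ref{energy}, and then the fact that $\xi\mapsto e^{-|\xi|^2/q^2}$ is $q^{-1}$--Lipschitz, to obtain
$$
\En_p(\nu_z)\le\En_p(\Pi_\#\nu_z)\le\Big(\frac pq\Big)^k\En_q(\Pi_\#\nu_z)\le\Big(\frac pq\Big)^k\left(\En_q(\nu_z)+\frac{2M_z}q\int\dist(x,L)\dd\nu_z(x)\right).
$$
In both cases
$$
\En_p(\nu_z)\le\Big(\frac pq\Big)^k\left(\En_q(\nu_z)+\frac{C\,\Di(\nu_z)}{r\kappa^{1/(k+1)}}\right)+\kappa M_z,
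$$
and we conclude by integrating in $z$ with \eqref{local}.
\end{proof}

Our last static result detects the singular set of the potential.

\begin{prop}\label{faces}
Let $k\in\{0,\dots,d-1\}$, and let $\nu\le\mu$ be concentrated on a compact set $E$ such that $b|_E$ and $S|_E$ are continuous. Assume that there are $\Gamma>0$ and $r_j\searrow0$ with
$$
\nu(B_r(x))\le\Gamma r^k\quad\text{for all }x,r,\qquad\En_{r_j}(\nu)\ge\Gamma^{-1}r_j^k,\qquad\Di_{r_j}(\nu)\le\Gamma r_j^{k+2}.
$$
Then $\rank S(x_0)\ge d-k$ for some $x_0\in E$.
\end{prop}
\begin{proof}
In this proof the constants may also depend on $\Gamma$, but not on $j$.
\\\textsc{Step 1: choice of a cube}. Fix $r=r_j$ and a grid of side $r$. By item $iv)$ of Proposition \ref{energy}, $\sum_Q\nu(Q)^2\ge2c_1r^k$ for some $c_1>0$. The cubes with $\nu(Q)<c_1r^k$ contribute at most $c_1r^k$ to this sum. Moreover, $\sum_Q\Di(\nu\res Q)\le e^d\Di_r(\nu)\le Cr^{k+2}$. Hence there is a cube $Q_j$, of mass $M\defeq\nu(Q_j)$, such that
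\begin{equation}\label{cube}
M\ge c_1r^k\quad\text{and}\quad\Di(\nu\res Q_j)\le Cr^2M^2.
\end{equation}
We apply Proposition \ref{axes} to $\nu\res Q_j$.
\\\textsc{Step 2: the bound $\alpha_{k+1}\ge c$}. For $k=0$ this follows from item $i)$ of Proposition \ref{axes} and \eqref{cube}. Let $k\ge1$, let $L$ be any affine $(k-1)$--plane and let $\beta\in(0,1)$. The points of $Q_j$ within distance $\beta r$ of $L$ can be covered by $C\beta^{1-k}$ balls of radius $2\beta r$, so they have $\nu$--measure at most $C\beta r^k$. For a small $\beta$, independent of $j$ and $L$, this is at most $M/2$. Therefore
$$
\int_{Q_j}\dist(x,L)\dd\nu(x)\ge\frac{\beta rM}2.
$$
Item $ii)$ of Proposition \ref{axes}, with $k-1$ in place of $k$, and \eqref{cube} now give $\alpha_k\le Cr$. Thus
$$
cr^k\le\alpha_1\cdots\alpha_d\le(Cr)^k\alpha_{k+1}(2\ell)^{d-k-1},
$$
as claimed.
\\\textsc{Step 3: conclusion}. The cubes $Q_j$ meet $E$, so along a subsequence they shrink to a point $x_0\in E$. Suppose that $\rank S(x_0)<d-k$. Then $\ker S(x_0)$ has dimension at least $k+1$, so for each $j$ it contains a unit vector $w_j$ orthogonal to the vectors $e_1,\dots,e_k$ associated with $Q_j$. By Step 2 and item $iii)$ of Proposition \ref{axes},
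$$
c\le\EE\langle A-b(x_0),w_j\rangle^2\le\sup_{x\in E\cap Q_j}\Big(\|S(x)-S(x_0)\|+|b(x)-b(x_0)|^2\Big).
$$
The right-hand side tends to $0$, which is a contradiction.
\end{proof}

\section{Collapse and rectifiability}\label{sect2}
Let $\rho$ be a solution on $[0,T]$, with flow $X$. We remove the expansion by setting
\begin{equation}\label{rescale}
\tau\defeq1-e^{-t},\qquad Y_\tau\defeq e^{-t}X_t,\qquad\mu_\tau\defeq(Y_\tau)_\#\rho_0,\qquad T'\defeq1-e^{-T}.
\end{equation}
Dilating the first variable of a plan preserves cyclical monotonicity, so $\pi^{\mu_\tau}$ is the image of $\pi^{\rho_t}$ under $(x,a)\mapsto(e^{-t}x,a)$. Consequently
\begin{equation}\label{ode}
\partial_\tau Y_\tau(x)=-b^{\mu_\tau}(Y_\tau(x))\qquad\text{for a.e.\ $\tau$ and $\rho_0$--a.e.\ }x.
\end{equation}
Whenever $Y$ and $\mu$ appear, the letters $s,t,\tau$ denote rescaled times in $[0,T']$. By Proposition \ref{flow} and Kirszbraun's theorem, for $s<t$ there is a $1$--Lipschitz map $\Phi_{s,t}:\RR^d\to\RR^d$ with $Y_t=\Phi_{s,t}\circ Y_s$. In particular,
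\begin{equation}\label{balls}
\mu_s(B_r(Y_s(x)))\le\mu_t(B_r(Y_t(x)))\qquad\text{for all }x\in\Omega,\ r>0.
\end{equation}

Given a Borel set of particles $P\subseteq\Omega$, we write $\nu^P_\tau\defeq(Y_\tau)_\#(\rho_0\res P)\le\mu_\tau$. Differentiating $e^{-|Y_\tau(x)-Y_\tau(y)|^2/R^2}$ with \eqref{ode} and integrating over $P\times P$, we find
\begin{equation}\label{dissip}
\En_R(\nu^P_t)-\En_R(\nu^P_s)=\frac2{R^2}\int_s^t\Di_R(\nu^P_\tau)\dd\tau,
\end{equation}
where the dissipation at time $\tau$ is computed with $b^{\mu_\tau}$. In particular, all the energies are nondecreasing in time.

\begin{prop}\label{collapse}
There is a constant $C_*=C_*(d,K,\ell)$ with the following property. Let $k\in\{0,\dots,d-1\}$, and let $P$ be a Borel set of particles of mass $M\defeq\rho_0(P)>0$ such that $Y_s(P)$ lies in a ball of radius $r_0$. If $t-s\ge C_*r_0M^{-1/(k+1)}$, then
$$
\En_r(\nu^P_t)\ge cM^2\Big(\frac r{r_0}\Big)^k\qquad\text{for every }r\in(0,r_0].
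$$
\end{prop}
\begin{proof}
We write $\nu_\tau$ for $\nu^P_\tau$. Let $\Lambda_0\ge2$, to be fixed below in terms of $d,K,\ell$. The constants $C$ and $C_1$ in this proof do not depend on it. For $j\ge0$ set
$$
r_j\defeq2^{-j}r_0,\qquad M_j\defeq2^{-kj}M,\qquad\Lambda_j\defeq\Lambda_0+j,\qquad h_j\defeq\Lambda_j^{d+6}\,r_jM_j^{-1/(k+1)},
$$
and let $s_0\defeq s$ and $s_{j+1}\defeq s_j+h_j$. We have
$$
r_jM_j^{-1/(k+1)}=2^{-j/(k+1)}r_0M^{-1/(k+1)},
$$
so the choice $C_*\defeq\sum_j\Lambda_j^{d+6}2^{-j/d}$ ensures that $s_j\le t$ for all $j$. Put $E_j\defeq\En_{r_j}(\nu_{s_j})$.
\\\textsc{Step 1: one scale}. Let $R\defeq\Lambda_jr_j$. By \eqref{dissip}, and by item $ii)$ of Proposition \ref{energy} with $d$ in place of $k$, there is $\tau\in(s_j,s_{j+1})$ such that
$$
\Di_R(\nu_\tau)\le\frac{R^2}{2h_j}\En_R(\nu_{s_{j+1}})\le\frac{R^2}{2h_j}(2\Lambda_j)^dE_{j+1}.
$$
With $\kappa\defeq\Lambda_j^{-2}M_j$, this gives
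$$
\frac{\Di_R(\nu_\tau)}{r_j\kappa^{1/(k+1)}}\le C\frac{\Lambda_j^{d+4}r_j}{h_jM_j^{1/(k+1)}}E_{j+1}=C\Lambda_j^{-2}E_{j+1}.
$$
We apply Proposition \ref{twoscale} to $\nu_\tau\le\mu_\tau$. Since $E_j\le\En_{r_j}(\nu_\tau)$ and $\En_{r_{j+1}}(\nu_\tau)\le E_{j+1}$, we obtain
\begin{equation}\label{step}
E_j\le2^k(1+C_1\Lambda_j^{-2})E_{j+1}+C_1\Lambda_j^{-2}MM_j.
\end{equation}
\textsc{Step 2: all scales}. Let $F_j\defeq E_j/(MM_j)$. As $M_j=2^kM_{j+1}$, inequality \eqref{step} reads
$$
1+F_j\le(1+C_1\Lambda_j^{-2})(1+F_{j+1}).
$$
The set $Y_s(P)$ has diameter at most $2r_0$, so $F_0\ge e^{-4}$. Since $\sum_j\Lambda_j^{-2}\le2/\Lambda_0$, we get
$$
1+F_j\ge(1+e^{-4})e^{-2C_1/\Lambda_0}\qquad\text{for every }j.
$$
We fix $\Lambda_0$ so large that this implies $F_j\ge e^{-5}$. Then $\En_{r_j}(\nu_t)\ge E_j\ge e^{-5}M^2(r_j/r_0)^k$ for all $j$. The remaining values of $r$ follow by monotonicity.
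\end{proof}

For $x\in\Omega$ we abbreviate $\nn_\tau(x)\defeq\nn(\mu_\tau,Y_\tau(x))$.

\begin{prop}\label{instant}
Let $k\in\{0,\dots,d-1\}$, and let $P$ be a Borel set of particles of positive mass on which $\nn_s\le k$. Then, for every $\tau>s$,
$$
\liminf_{r\searrow0}r^{-k}\En_r(\nu^P_\tau)>0.
$$
\end{prop}
\begin{proof}
By assumption, $D^{k+1}(\mu_s,y)=+\infty$ for $\nu^P_s$--a.e.\ $y$. By the Besicovitch differentiation theorem, the ratio $\nu^P_s(B_r(y))/\mu_s(B_r(y))$ has a positive limit for $\nu^P_s$--a.e.\ $y$. Hence $D^{k+1}(\nu^P_s,y)=+\infty$ for some $y$, and there is a ball $B=B_{r_0}(y)$ with $C_*r_0\,\nu^P_s(B)^{-1/(k+1)}\le\tau-s$. It remains to apply Proposition \ref{collapse} to $P\cap Y_s^{-1}(B)$.
\end{proof}

We can now prove the main result, which we state in the original variables.

\begin{thm}\label{main}
Let $\mm$ satisfy Assumption \ref{ass}, and let $\rho$ be a solution on $[0,T]$ with flow $X$. For $k\in\{0,\dots,d\}$ set $\rho^k_t\defeq\rho_t\res\{\nn(\rho_t,\,\cdot\,)=k\}$, so that $\rho_t=\sum_k\rho^k_t$.
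\begin{enumerate}[label=\roman*)]
\item For every particle $x$, the function $t\mapsto\nn(\rho_t,X_t(x))$ is nonincreasing.
\item For all $t$ outside a countable set and for every $k$, there are a countably $k$--rectifiable Borel set $\Sigma^k_t$ and a Borel function $\theta^k_t\ge0$ such that
$$
\rho^k_t=\theta^k_t\,\HH^k\res\Sigma^k_t.
$$
\item For a.e.\ $t$, for every $k$ and for every potential $u$ for $\rho_t$,
$$
\rank S^{\rho_t}(y)=\dim\partial u(y)=d-k\qquad\text{for $\rho^k_t$--a.e.\ }y,
$$
and $\Sigma^k_t$ can be chosen as a countable union of $k$--dimensional $C^2$ submanifolds.
\end{enumerate}
In particular, for every $\bar\rho\in\PP$, every minimizer of $\Theta^f_{\mm,\bar\rho}$ has the form \eqref{web} at all but countably many times.
\end{thm}
\begin{proof}
Items $i)$--$iii)$ are invariant under \eqref{rescale}, so we prove them for $\mu$ and $Y$, with the analogous notation $\mu^k_\tau$. By item $i)$ of Proposition \ref{gmt},
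\begin{equation}\label{ac}
\mu^k_\tau\ll\HH^k\qquad\text{for all }\tau\text{ and }k.
\end{equation}
\textsc{Step 1: the exceptional times}. Item $i)$ follows from \eqref{balls}. Hence $\tau\mapsto\int\nn_\tau\dd\rho_0$ is nonincreasing. Let $\mathcal T$ be the countable set consisting of its discontinuity points, together with $0$ and $T'$. If $\tau\notin\mathcal T$, the left and right limits of $s\mapsto\nn_s(x)$ at $\tau$ agree for $\rho_0$--a.e.\ $x$. Since the values are integers,
\begin{equation}\label{const}
s\mapsto\nn_s(x)\text{ is constant near $\tau$, for $\rho_0$--a.e.\ }x.
\end{equation}
\textsc{Step 2: particles of constant dimension}. Fix $s<t$, $k\in\{0,\dots,d-1\}$ and $\Gamma\in\mathbb N$, and consider the Borel set
$$
P\defeq\big\{x\in\Omega:\ \nn_s(x)\le k,\quad\mu_t(B_r(Y_t(x)))\le\Gamma r^k\text{ for all }r>0\big\}.
$$
As $\Gamma$ varies, these sets cover $\{\nn_s=\nn_t=k\}$. We claim that, for a.e.\ $\tau\in(s,t)$,
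\begin{equation}\label{claim}
\rank S^{\mu_\tau}\ge d-k\qquad\nu^P_\tau\text{--a.e.}
\end{equation}

If a ball $B_r(y)$ contains $Y_\tau(x)$ for some $x\in P$, then it is contained in $B_{2r}(Y_\tau(x))$. So \eqref{balls} gives
\begin{equation}\label{frostman}
\nu^P_\tau(B_r(y))\le\Gamma(2r)^k\qquad\text{for all }y\in\RR^d,\ r>0,\ \tau\le t.
\end{equation}
By \eqref{dissip} and item $iii)$ of Proposition \ref{energy}, we then have $\int_s^tR^{-k-2}\Di_R(\nu^P_\tau)\dd\tau\le C\Gamma$ for every $R>0$. By Fatou's lemma, for a.e.\ $\tau\in(s,t)$ there is a sequence $r_j\searrow0$ such that
\begin{equation}\label{fatou}
\sup_jr_j^{-k-2}\Di_{r_j}(\nu^P_\tau)<+\infty.
\end{equation}

Fix such a $\tau$ and suppose that \eqref{claim} fails. By Lusin's theorem there is a compact set $E$, with $\nu^P_\tau(E)>0$, on which $b^{\mu_\tau}$ and $S^{\mu_\tau}$ restrict to continuous maps and $\rank S^{\mu_\tau}<d-k$. Let $P'\defeq P\cap Y_\tau^{-1}(E)$, so that $\nu^{P'}_\tau=\nu^P_\tau\res E$. This measure inherits \eqref{frostman} and \eqref{fatou}. By Proposition \ref{instant} applied to $P'$, the ratio $r_j^{-k}\En_{r_j}(\nu^{P'}_\tau)$ is bounded away from $0$. Proposition \ref{faces} then yields a point of $E$ at which $S^{\mu_\tau}$ has rank at least $d-k$. This contradiction proves the claim.
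\\\textsc{Step 3: proof of $iii)$}. We apply Step 2 to all rational $s<t$, all $k$ and all $\Gamma$. In view of \eqref{const}, there is a set $\mathcal G\subseteq[0,T']\setminus\mathcal T$ of full measure such that, for $\tau\in\mathcal G$, we have $\rank S^{\mu_\tau}\ge d-k$ at $\mu^k_\tau$--a.e.\ point. For $k=d$ this is trivial.

Let $\tau\in\mathcal G$ and let $u$ be a potential for $\mu_\tau$. By \eqref{bS}, $\mu^k_\tau$ is concentrated on $\Sing_k(u)$. For $k\ge1$ the set $\Sing_{k-1}(u)$ is $\HH^k$--null, hence $\mu^k_\tau$--null by \eqref{ac}. Thus $\dim\partial u\le d-k$ holds $\mu^k_\tau$--a.e., which is trivially true also for $k=0$. Together with \eqref{bS}, this proves the two equalities. The statement on $C^2$ submanifolds follows from \eqref{ac} and item $ii)$ of Proposition \ref{gmt}.
\\\textsc{Step 4: proof of $ii)$}. Let $\tau\notin\mathcal T$. Choose $\tau_j\in\mathcal G$ with $\tau_j\nearrow\tau$, and potentials $u_j$ for $\mu_{\tau_j}$. By \eqref{const} and Step 3, $\rho_0$--a.e.\ particle $x$ with $\nn_\tau(x)=k$ satisfies $Y_{\tau_j}(x)\in\Sing_k(u_j)$ for all large $j$. Therefore $\mu^k_\tau$ is concentrated on
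$$
\bigcup_j\Phi_{\tau_j,\tau}(\Sing_k(u_j)).
$$
The maps $\Phi_{\tau_j,\tau}$ are Lipschitz, so this set is contained in a countable union of Lipschitz images of $\RR^k$. Such a union is a Borel set on which $\HH^k$ is $\sigma$--finite, and we conclude by \eqref{ac} and the Radon--Nikodym theorem.

The last assertion follows from Proposition \ref{minimizers}, by applying $ii)$ on the intervals $[-j,0]$, $j\in\mathbb N$.
\end{proof}

Proposition \ref{collapse} also bounds the time that a particle can spend in a dense structure.

\begin{thm}\label{main2}
In the setting of Theorem \ref{main}, let $0\le s<t\le T$ and $k\in\{1,\dots,d\}$. For $\rho_0$--a.e.\ particle $x$ such that $\nn(\rho_t,X_t(x))\ge k$, we have
$$
D^k(\rho_s,X_s(x))\le\Big(\frac{C_*}{1-e^{s-t}}\Big)^k.
$$
\end{thm}
\begin{proof}
The rescaling \eqref{rescale} multiplies the left-hand side by $e^{ks}$ and turns the time gap into $e^{-s}-e^{-t}$. So, with $s<t$ now denoting rescaled times, we have to show that
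$$
D^k(\mu_s,Y_s(x))\le\vartheta\defeq\Big(\frac{C_*}{t-s}\Big)^k
$$
for $\rho_0$--a.e.\ $x$ with $\nn_t(x)\ge k$. If this fails, then for some $\Gamma$ the set
$$
E\defeq\big\{y:\ D^k(\mu_s,y)>\vartheta,\quad\mu_t(B_r(\Phi_{s,t}(y)))\le\Gamma r^k\text{ for all }r>0\big\}
$$
has positive $\mu_s$--measure. Around a point of $E$ at which $E$ has $\mu_s$--density $1$, we find a ball $B$ of radius $r_0$ with $\mu_s(E\cap B)\ge\vartheta r_0^k$. Proposition \ref{collapse}, with $k-1$ in place of $k$, applies to $P\defeq Y_s^{-1}(E\cap B)$ and gives $\liminf_{r\searrow0}r^{1-k}\En_r(\nu^P_t)>0$. But $\nu^P_t$ satisfies the bound in \eqref{frostman}, so $\En_r(\nu^P_t)\le C\Gamma r^k$. This is a contradiction.
\end{proof}

\begin{rem}
For a solution on $[0,+\infty)$, Theorem \ref{main2} gives a threshold for collapse in each dimension: almost every particle at which $D^k(\rho_0,\,\cdot\,)>C_*^k$ reaches a dimension smaller than $k$ in finite time.

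Notice also that $W_2^2(\rho_t,\mm)-|\partial f|^2(\rho_t)=\int\operatorname{tr}S^{\rho_t}\dd\rho_t$. By item $iii)$ of Theorem \ref{main}, for a.e.\ $t$ this quantity is positive if and only if $\rho_t$ has a singular part. Along solutions, the modification of the action introduced in \cite{Bre11} is therefore active exactly when mass is concentrated.
\end{rem}

\section{Examples}\label{sect3}
No restriction can hold at a single prescribed time. Indeed, by Proposition \ref{minimizers} every $\bar\rho\in\PP$ is reached at time $0$ by a solution, which can then be continued by the gradient flow. The following examples test the other features of our results.

We take $\mm=\LL^d\res(0,1)^d$. A product of optimal plans is optimal, so a product of $d$ one-dimensional solutions is a solution. For $d=1$, let $\mathsf P$ be the projection in $L^2(0,1)$ onto the cone of nondecreasing functions. Given a Lipschitz function $\psi:[0,1]\to\RR$, set
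$$
Z_t\defeq\id+e^t\psi,\qquad\rho^\psi_t\defeq(\mathsf PZ_t)_\#\mm,\qquad t\in\RR.
$$
This curve is a solution. To see this, note that $e^{-t}\mathsf PZ_t=\mathsf P(\psi+(1-\tau)\id)$, with $\tau$ as in \eqref{rescale}. By the projection formula for sticky particles \cite{NS}, the right derivative of this map in $\tau$ is the conditional expectation of $-\id$ given the position, which is \eqref{ode}. Moreover $\rho^\psi_t\to\mm$ as $t\to-\infty$, so all the curves below are minimizers of the reconstruction problem, up to a translation in time.

\begin{example}
All dimensions occur, even for smooth data. Let $\psi(a)\defeq\sin(2\pi a)$. For $2\pi e^t<1$, the measure $\rho^\psi_t$ has a smooth positive density on $[0,1]$. For $2\pi e^t>1$, let $a_t\in(0,1/2)$ solve $Z_t(a_t)=1/2$. Then $\mathsf PZ_t$ equals $1/2$ on $[a_t,1-a_t]$ and $Z_t$ elsewhere. So $\rho^\psi_t$ is the sum of an atom and of an absolutely continuous measure of mass $2a_t$. For the $d$--fold product, $\rho^k_t$ has mass $\binom dk(2a_t)^k(1-2a_t)^{d-k}>0$ for every $k$.
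\end{example}

\begin{example}
The representation \eqref{web} can fail on any countable set $\{t_j\}_j\subseteq[0,T]$. Take disjoint open intervals $I_j\subseteq(0,1)$ and, in the middle third of each $I_j$, a nowhere dense compact set $K_j$ of positive measure. Let $\psi'\defeq-e^{-t_j}$ on $K_j$ and $\psi'\defeq1$ elsewhere.

Then $Z_t'=1+e^t$ a.e.\ outside $\bigcup_jK_j$, and $Z_t'\ge-e^t$ a.e. Hence on each $I_j$ the function $Z_t$ stays between its values at the left and at the right endpoint, and $\mathsf P$ acts on each $I_j$ separately. At time $t_j$, the map $Z_{t_j}$ is strictly increasing on $I_j$ and sends $K_j$ to a null set. Thus $\rho^\psi_{t_j}$ has a nonzero singular part without atoms. For $d\ge2$, take the product with $d-1$ copies of the stationary solution $\LL^1\res(0,1)$.
\end{example}

\begin{example}
Theorem \ref{main2} is sharp up to the value of $C_*$. Given $\varepsilon\in(0,1)$, take $\psi=(\varepsilon-1)\id$ in the first $k$ coordinates and $\psi=-\id$ in the others. Then $\rho_0$ is $\varepsilon^{-k}\HH^k$ restricted to a $k$--dimensional cube of side $\varepsilon$. The measure $\rho_t$ remains uniform on a $k$--dimensional cube as long as $1-e^{-t}<\varepsilon$.
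\end{example}

\end{document}
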